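\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Approximating the p-values of Gene Set Enrichment Analysis\\
in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gene Set Enrichment Analysis (GSEA) requires small p-values for
thousands of gene sets. They are usually obtained from limit theorems,
fitted curves or Markov chains, with no bound on the relative error. A
randomized algorithm with such a bound is given, for the GSEA and the
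Weighted Kolmogorov Smirnov statistics, one-sided or two-sided, under the
null hypothesis that genes are sampled without replacement. The $N$
weights are only assumed to be positive and ranked as in GSEA: decreasing,
then increasing. With probability at least $1-\alpha$, all p-values above
$\alpha$ in a database are returned with relative error at most
$\varepsilon$. The number of arithmetic operations is the size of the
input, multiplied by $\varepsilon^{-2}$ and by a fixed power of
$\log(N/\varepsilon\alpha)$. For weights in arbitrary order, the cost is
nearly linear in $N$ for each gene set size. Exact calculation of GSEA
p-values is shown to be \#P-hard. The results are theoretical: the power
of the logarithm is large, and has not been optimized.
\end{abstract}

\section{Introduction}
Gene Set Enrichment Analysis (GSEA), due to \citet{Sub05}, asks whether the
genes of a given set are unusually placed in a weighted list of all genes.
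One list is tested against thousands of sets. After correction for multiple
testing only small p-values matter, and these are the ones that direct
simulation evaluates worst. \citet{CY14} proposed to compute a single null
distribution per list, and to use it for a whole database. For this they
changed the centering of the statistic, which gave the Weighted Kolmogorov
Smirnov (WKS) test. They also replaced the gene set by independent uniform
points, and let its size tend to infinity. Their limit theorem controls the
absolute error, and does not cover the original statistic. The question
addressed here is whether the same economy is possible for both statistics,
under the exact null distribution, and with a bound on the relative error.

Let $w_1,\ldots,w_N$ be the positive weights of the genes. Write
$[j]=\{1,\ldots,j\}$ and $w(S)=\sum_{i\in S}w_i$. The weights will be called
\emph{ranked} if for some $r\in[N]$,
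$$
w_1\ge\cdots\ge w_r\le w_{r+1}\le\cdots\le w_N\;.
$$
This holds for decreasing weights. It also holds when genes are sorted by a
signed score and weighted by a positive power of its absolute value, as in
GSEA. The null hypothesis, for a gene set of size $n$ with $1\le n<N$, is:
\begin{center}
H0: The gene set $S$ is uniformly distributed over the subsets of size $n$
of $[N]$.
\end{center}
For $j=0,\ldots,N$, the running sum is
$$
X_j(S)=\frac{w(S\cap[j])}{w(S)}-D_j(S)\;,
$$
where the centering $D_j(S)$ is one of
\begin{equation}
\label{centerings}
\frac{j-|S\cap[j]|}{N-n}\;,\qquad \frac jN\;,\qquad
\frac{w([j])}{w([N])}\;.
\end{equation}
The first is that of GSEA, the second is the simplified form of it discussed
by \citet{CY14}, and the third is that of WKS. The test statistics are
$$
T^+=\max_j X_j\;,\qquad T^-=-\min_jX_j\;,\qquad T=\max(T^+,T^-)\;.
$$
Under H0, let $p_n(x)=\Prob(T\ge x)$, and define $p_n^+$, $p_n^-$ in the same
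way from $T^+$, $T^-$. In what follows, an elementary operation on real
numbers, or a uniform random draw, counts as one operation.

\begin{theo}
\label{th:main}
There exist an absolute constant $c$ and a randomized algorithm with the
following property. The input consists of $N$ positive weights, one of the
centerings (\ref{centerings}), distinct sizes $n_1,\ldots,n_q$, and
$\varepsilon,\alpha\in(0,1/2]$. The output is a step function $\hat p_n$ for
each of these sizes. With probability at least $1-\alpha$, for all these
sizes and all real $x$,
\begin{equation}
\label{guarantee}
|\hat p_n(x)-p_n(x)|\le\varepsilon\max\{p_n(x),\alpha\}\;.
\end{equation}
The same holds for $p_n^+$ and $p_n^-$. If the weights are ranked, the number
of operations is
$$
O\left((N+n_1+\cdots+n_q)\;\varepsilon^{-2}
\log^c\frac{N}{\varepsilon\alpha}\right)\;.
$$
For weights in arbitrary order, the same bound holds with $qN$ in place of
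$N+n_1+\cdots+n_q$.
\end{theo}

Thus a whole database can be tested against a ranked list in about the time
needed to read them. The factor $1/\alpha$ in the cost of direct simulation is
replaced by a power of $\log(1/\alpha)$. No smoothness or moment condition is
required of the weights, ties are treated exactly, and the sizes may be as
small as $1$ or as large as $N-1$. With $\alpha=N^{-n}$, one obtains a fully
polynomial approximation scheme for all p-values of size $n$, however small.
Some approximation appears to be unavoidable:

\begin{theo}
\label{th:hard}
For the GSEA centering, computing $p_n(x)$ exactly is \#P-hard, even for
nonincreasing integer weights (written in binary) and rational $x$.
\end{theo}

Three restrictions should be stated. The exponent $c$ given by the proof is a
few tens, so Theorem \ref{th:main} is a complexity bound, and no claim is made
about running times on present data. Permutation of phenotypes is a different
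null hypothesis, which is not considered. Finally, GSEA software also reports
a signed score, whose upper tail is $\Prob(T^+\ge x,\,T^+>T^-)$. Since
$T^++T^-\le1$, this equals $p_n^+(x)$ for $x>1/2$. For smaller $x$, the error
obtained here for that tail is only small relative to $p_n^+(x)+\alpha$.

For constant weights, exact p-values are obtained by dynamic programming
\citep{Keller07}. \citet{Korot21} give an exact algorithm for integer weights,
whose cost grows with their magnitude. They also give the multilevel
splitting method which is now standard, and which has been refined by
\citet{Golikov26}. Its error assessment presumes that a Markov chain has
reached equilibrium, and is validated by simulation. \citet{Lach22} fit Gamma
distributions. To our knowledge, no polynomial bound with a guaranteed
relative error has been published for general weights. On the theoretical
side, once $|S\cap[j]|$ is fixed, $X_j\ge x$ is a knapsack constraint. The
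solutions of one such constraint can be approximately counted in polynomial
time \citep{Dyer03,Gopalan11,FengJin25}, and the time for the ordinary knapsack
problem has recently become nearly linear \citep{Chen26,Knap26}. Combining
such counters with the method of \citet{KLM89} for unions is a natural route
to a polynomial bound. It treats the $N$ values of $j$ separately, hence costs
at least $N^2$ operations for one p-value.

The algorithm builds a weighted sample of gene sets by merging and resampling
along a binary tree. This is a divide-and-conquer particle method
\citep{Lindsten17}, with stratified resampling \citep{Kitagawa96}. Geometric
grids of quantiles on a tree were used by \citet{GMW18}, and the second
resampling rule below is a form of sensitivity sampling \citep{LS10}. Three
facts make the cost nearly linear. First, an entropy inequality shows that
the errors made at the many nodes of the tree do not accumulate. Second, the
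total sensitivity of the part of a gene set lying outside an interval is small.
Third, for ranked weights, only a few of the possible locations of the
maximum need to be examined.

Section \ref{theory} constructs the sample and bounds its variance. Section
\ref{stats} describes the implementation, completes the proof of Theorem
\ref{th:main}, and proves Theorem \ref{th:hard}.

\section{Theoretical background}
\label{theory}
In this section the size $n$ is fixed. Let
$$
L=\left\lceil C\log\frac{N}{\varepsilon\alpha}\right\rceil,\qquad
\eta=\mathrm{e}^{-L}\;,\qquad\delta=L^{-6}\;,\qquad\pi=\frac nN\;,
$$
where $C$ is a large enough absolute constant. Then $L$ is large, and each
fixed polynomial in $N$, $L$, $1/\varepsilon$, $1/\alpha$ that occurs below is
smaller than $1/\eta$. This will be used without comment. Each centering
(\ref{centerings}) can be written
$$
D_j(S)=B_j-\gamma|S\cap[j]|\;,\qquad B_j=\beta_1+\cdots+\beta_j\;,\qquad
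\beta_i\ge\gamma\ge0\;,
$$
and $D_N(S)=1$. Reversing the list exchanges $T^+$ and $T^-$, and preserves
both the type of centering and the property of being ranked. So we work with
$T^+$. Let $J(S)$ be the smallest $j$ at which $X_j(S)$ is maximal. If
$T^+(S)>0$, then $J(S)\in S$.

Split $[N]$ into two intervals whose lengths differ by at most one, and repeat
down to singletons. The intervals of this tree are called \emph{blocks}. There
are fewer than $2N$ blocks, and the height $\mathrm{ht}(v)$ of the subtree
below a block $v$ is at most $L/4$. For any $v\subset[N]$, let $\mu_v$ be the
distribution of the random subset of $v$ that contains each gene
independently with probability $\pi$. Put $\mu=\mu_{[N]}$. Then H0 is $\mu$
conditioned on $|S|=n$. Since $n$ is the mode of $|S|$,
$$
b=\mu(|S|=n)\ge\frac1{N+1}\;.
$$
Let $\rho_v=10\sqrt{L\pi|v|}+10L$. A block is \emph{small} if $\pi|v|\le1$. Set
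$K_v=\{0,\ldots,10L\}$ for small blocks, and
$K_v=\{m:|m-\pi|v||\le\rho_v\}$ for the others. A set $S$ is \emph{regular} if
$|S\cap v|\in K_v$ for all blocks $v$. By the Bernstein and Chernoff
inequalities,
\begin{equation}
\label{irregular}
\mu(S\mbox{ is not regular})\le12N\eta^{10}\le\eta^9\;.
\end{equation}

The algorithm handles probability distributions on finitely many sets, and on
an extra point $\dagger$. To \emph{discard} a set is to move its mass to
$\dagger$. All functions are zero at $\dagger$, and a union with $\dagger$ is
$\dagger$. The distribution of the union of independent sets with
distributions $\lambda_1,\lambda_2$ is denoted by $\lambda_1*\lambda_2$.

To \emph{resample} a distribution $\lambda$, write its part outside $\dagger$
as $\sum_ia_i\lambda_i$, where the $\lambda_i$ are probability distributions,
called \emph{strata}. Draw two points from each $\lambda_i$, all independently,
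and give each of them the mass $a_i/2$. The mass at $\dagger$ is kept. The
result is a probability distribution with expectation $\lambda$. Two choices
of strata are needed.

\emph{Inner strata} are used for subsets $\zeta$ of a block. For each size,
let $a$ be the mass of the sets of that size. Sort them by $w(\zeta)$. Cut them
into $2I$ consecutive strata, splitting atoms if necessary, with masses
$$
a_i\ \mbox{ proportional to }\ (1+\delta)^{\min(i,\,2I+1-i)}\;,\qquad
I=\lceil6L/\delta\rceil+1\;.
$$
Observe that $a_1=a_{2I}\le a\eta^3$.

\emph{Outer strata} are used for subsets $\omega$ of the complement $u^c$ of a
block $u$. Denote by $k(\omega)$ the number of genes of $\omega$ to the left
of $u$, by $A(\omega)$ their total weight, and by $R(\omega)$ the total weight
of those to the right. Write $\omega\preccurlyeq\omega'$ if
$$
|\omega|=|\omega'|\;,\quad k(\omega)\le k(\omega')\;,\quad
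A(\omega)\le A(\omega')\;,\quad R(\omega)\ge R(\omega')\;.
$$
A function with values in $[0,1]$ is \emph{$u$-monotone} if it is
nondecreasing for $\preccurlyeq$. The reason for this definition is that
$X_j(\omega\cup\zeta)$ is nondecreasing in $\omega$, for all $j\in u$ and
$\zeta\subset u$. Let
$$
O_\omega=\{\omega':\omega\preccurlyeq\omega'\}\;,\qquad
s(\omega)=\frac1{\lambda(O_\omega)+\eta}\;.
$$
Group the atoms of $\lambda$ into the classes $2^{\kappa-1}<s(\omega)\le2^\kappa$.
Cut a class of mass $a$ into $\lceil2^\kappa a/\delta\rceil$ strata of equal
mass, in any way. There are at most $2L+2\lambda(s)/\delta$ strata, where
$\lambda(s)$ denotes the integral of $s$.

Finally, a size $t$ is \emph{admissible} for $u$ if
$|n-t-\pi|u||\le(\mathrm{ht}(u)+1)\rho_u$. There are at most $L\rho_u$
admissible sizes. Algorithm \ref{algo} defines a distribution $\nu_u$ on
subsets of $u^c$, for every block $u$.

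\begin{algorithm}[ht]
\caption{Sampling on the tree}
\label{algo}
\begin{algorithmic}[1]
\STATE If $v$ is a singleton, $\mathrm{Inner}(v)$ returns $\mu_v$.
\STATE If $v$ has halves $v',v''$, then $\mathrm{Inner}(v)$ forms
$\mathrm{Inner}(v')*\mathrm{Inner}(v'')$, discards the sets with size outside
$K_v$, and resamples with inner strata.
\STATE Let $\nu_{[N]}$ be the unit mass at the empty set.
\FOR{each other block $u$, from the top, with parent $u^+$ and sibling $v$}
\STATE form $\nu_{u^+}*\mathrm{Inner}(v)$, using a new independent call,
\STATE discard the sets whose size is not admissible for $u$,
\STATE resample with outer strata, and call the result $\nu_u$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\bar\nu_u$ be the distribution obtained when all resamplings are omitted.
If $t+m$ is admissible for $u$ and $m\in K_v$, then $t$ is admissible for
$u^+$, by the triangle inequality. Hence, outside $\dagger$, $\bar\nu_u$ is the
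restriction of $\mu_{u^c}$ to the sets which have a size admissible for $u$,
and are regular on all blocks disjoint from $u$.

The resamplings are grouped into \emph{stages}. The stages of $u$ are the
levels of the call $\mathrm{Inner}(v)$, taken from the deepest one up, followed
by the outer resampling. So each block has at most $L/4$ stages. An inner stage
may contain a number of resamplings of order $N$. The point of the first lemma
is that this number does not appear in the error.

\begin{lemm}
\label{le:stage}
Consider either of the following situations.
\begin{itemize}
\item[(a)] $\lambda$ is a product of distributions $\lambda_v$ on subsets of
disjoint blocks. They are resampled independently with inner strata, and
$\lambda'$ is the product of the results. When all sizes and all other
coordinates are fixed, $H$ is a monotone function of $w(\zeta_v)$, in a
direction that depends only on $v$.
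\item[(b)] $\lambda'$ is obtained by resampling $\lambda$ with the outer strata
of $u$, and $H$ is $u$-monotone.
\end{itemize}
Let $0\le f\le H\le1$. Put $M=\lambda(H)$, $M'=\lambda'(H)$, $F=\lambda(f)$,
$F'=\lambda'(f)$. Then
\begin{equation}
\label{conc}
\Prob\left(\left|\log\frac{M'+\eta}{M+\eta}\right|>L^{-2}\right)\le\eta^{10}\;,
\end{equation}
\begin{equation}
\label{var}
\Var(F')\le8\delta L\,(M+\eta)(F+\eta^2)\;.
\end{equation}
\end{lemm}

The proof uses four standard inequalities \citep[see][]{BLM13}. For $g\ge0$, let
$\Ent_\lambda(g)=\lambda(g\log g)-\lambda(g)\log\lambda(g)$. Pinsker's
inequality reads
\begin{equation}
\label{pinsker}
\lambda(|g-\lambda(g)|)^2\le2\lambda(g)\,\Ent_\lambda(g)\;.
\end{equation}
Let $\lambda$ be a product and $0\le g\le1$, and let $g_v$ be obtained from $g$
by integrating out all coordinates but $v$. Superadditivity of relative
entropy gives
\begin{equation}
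\label{super}
\sum_v\Ent_{\lambda_v}(g_v)\le\Ent_\lambda(g)\le
\lambda(g)\log\frac1{\lambda(g)}\;.
\end{equation}
Next let $Y$ be a function of independent variables. By the Efron--Stein
inequality, $\Var(Y)$ is at most the sum over these variables of the expected
variance of $Y$ given the others. Lastly, let $\Delta_i$ be the largest
absolute change of $Y$ that can be caused by modifying the $i$-th variable,
starting from the current point. If $\sum_i\Delta_i^2\le V$ at every point,
then Theorem 2 of \citet{BLM03}, applied to $Y$ and $-Y$, gives
\begin{equation}
\label{blm}
\log\E\,\mathrm{e}^{z(Y-\E Y)}\le Vz^2\qquad\mbox{for all real }z\;.
\end{equation}

\begin{proof}
We begin with (b). By monotonicity, $H(\omega)\lambda(O_\omega)\le M$, so that
$H(\omega)\le s(\omega)(M+\eta)$. A stratum containing $\omega$ has mass at most
$\delta/s(\omega)$. Therefore $M'$ and $F'$ are sums of independent terms with
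values in $[0,\delta(M+\eta)/2]$. This gives $\Var(F')\le\delta(M+\eta)F/2$. By
Bernstein's inequality, $|M'-M|$ exceeds $L^{-2}(M+\eta)/2$ with probability at
most $2\exp(-L^2/8)$, which implies (\ref{conc}).

For (a), the idea is to bound the influence of each draw in terms of the
resampled distribution, and then to apply (\ref{super}) to that distribution.
Let $H_v$ and $f_v$ be obtained by integrating out all coordinates but $v$,
with respect to $\lambda'$. They do not depend on the draws made in $v$, and
$\lambda'_v(H_v)=M'$.

Fix $v$ and one size, with masses $a_1,\ldots,a_{2I}$ adding up to $a$. These
masses are symmetric, so we may assume that $H_v$ is nondecreasing in the
weight. Let $h_i$ be its average over the two points drawn in stratum $i$, and
put $h_0=0$, $h_{2I+1}=1$. Then $h_{i-1}\le H_v\le h_{i+1}$ on the whole of
stratum $i$. From $a_l-a_{l+1}\le\delta a_{l+1}$ we get
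$a_i\le a_{2I}+\delta\sum_{l>i}a_l$. Since $h_{i+1}\le h_l$ for $l>i$,
\begin{equation}
\label{onestratum}
a_ih_{i+1}\le\delta M'+\eta^3\le\delta(M'+\eta)\;.
\end{equation}
Moreover $|a_{i-1}-a_{i+1}|\le2\delta a_i$. Subtract $M'$ from each $h_i$ and
sum by parts. The four boundary terms add up to at most $2a_1+2a_2$, hence
\begin{equation}
\label{abel}
\sum_{i=1}^{2I}a_i(h_{i+1}-h_{i-1})\le
2\delta\sum_{i=1}^{2I}a_i|h_i-M'|+6a\eta^3\;.
\end{equation}

Modifying one draw of stratum $i$ changes $M'$ by at most
$a_i(h_{i+1}-h_{i-1})/2$. By (\ref{abel}), the sum of these bounds over all
draws made in $v$ is at most $2\delta\lambda'_v(|H_v-M'|)+6\eta^3$. By
(\ref{pinsker}) and (\ref{super}), the sum of their squares over all draws in
all blocks is at most
$$
16\,\delta^2M'^2\log\frac1{M'}+72N\eta^6\le17\,\delta^2L\,(M'+\eta)^2\;.
$$
By (\ref{onestratum}), each change is at most $(M'+\eta)/2$. Since
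$|\log(1+z)|\le2|z|$ for $|z|\le1/2$, inequality (\ref{blm}) applies to
$Y=\log(M'+\eta)$ with $V=68\delta^2L$. Taking $z=1$ and using Jensen's
inequality, $0\le\log(M+\eta)-\E Y\le V\le L^{-2}/2$. The Chernoff bound gives
$$
\Prob(|Y-\E Y|>L^{-2}/2)\le2\exp(-L^7/1088)\;,
$$
and (\ref{conc}) follows.

For the variance, let $i$ now range over all strata of all blocks. Let
$y_i,y'_i$ be the values of the corresponding $f_v$ at the two points drawn in
stratum $i$. Given the other blocks, they are independent and identically
distributed. So the Efron--Stein inequality reads
$$
\Var(F')\le\frac14\,\E\sum_ia_i^2(y_i-y'_i)^2\;.
$$
Let $e_i$ be the entropy of $f_v$ for the uniform distribution on these two
points. By (\ref{pinsker}), $(y_i-y'_i)^2\le4(y_i+y'_i)e_i$. By
(\ref{onestratum}) and $f\le H$, $a_i(y_i+y'_i)\le2\delta(M'+\eta)$. By
convexity of $y\log y$, the sum of $a_ie_i$ over the strata of $v$ is at most
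$\Ent_{\lambda'_v}(f_v)$. Applying (\ref{super}) again,
$$
\Var(F')\le2\delta\,\E\left[(M'+\eta)\,F'\log\frac1{F'}\right]\;.
$$
Now $y\log(1/y)\le2Ly+\eta^2$ for all $y$, and $M'+\eta\le2(M+\eta)$ except
with probability $\eta^{10}$. Thus
$\Var(F')\le4\delta(M+\eta)(2LF+\eta^2)+2\delta\eta^{10}$, which implies
(\ref{var}).
\end{proof}

Fix a block $u$ and a function $H$ on subsets of $u^c$. List the stages of the
blocks on the path from the root to $u$; there are at most $L^2/16$. Let $M_l$
be the value of $\nu_u(H)$ obtained by performing the first $l$ stages, and
omitting the later resamplings. Discarding and $*$ are linear in each argument,
and resampling is unbiased. So $(M_l)$ is a martingale, which goes from
$\bar\nu_u(H)$ to $\nu_u(H)$.

\begin{lemm}
\label{le:path}
If $H$ is $u$-monotone, then except with probability $\eta^9$, for all $l$,
$$
\frac12\le\frac{M_l+\eta}{\bar\nu_u(H)+\eta}\le2\;.
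$$
If $0\le f\le H$ and $(F_l)$ is the martingale of $f$, then the conditional
variance of $F_{l+1}$, given the first $l$ stages, is at most
$8\delta L(M_l+\eta)(F_l+\eta^2)$.
\end{lemm}
\begin{proof}
Condition on the first $l$ stages. Then $M_l$ is the integral, with respect to
the distribution about to be resampled, of a function with values in $[0,1]$.
That function is an average of terms $H(\,\cdot\cup\xi)$, each multiplied by
the indicator that no later discarding occurs. The indicator depends on the
resampled sets only through their sizes. At an inner stage, each block lies
entirely to the left or entirely to the right of $u$, so (a) holds. At the
outer stage of a block $u'\supset u$, the relation
$\omega\preccurlyeq\omega'$ for $u'$ implies
$\omega\cup\xi\preccurlyeq\omega'\cup\xi$ for $u$, so (b) holds. Apply Lemma
\ref{le:stage} at each stage, and add the bounds (\ref{conc}).
\end{proof}

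For a general distribution, the number of outer strata can be very large. For
the distributions met by the algorithm it is not.

\begin{lemm}
\label{le:size}
Except with probability $\eta$, every $\nu_u$ has at most $\rho_uL^{11}$ atoms.
\end{lemm}
\begin{proof}
Fix $u$, write $\mu'=\mu_{u^c}$, and let $s_0(\omega)=1/(\mu'(O_\omega)+\eta)$.
We first bound $\bar\nu_u(s_0)$. Let $\omega$ have size $t$ and characteristics
$k,A,R$. Let $V_1$ be the $\mu'$-probability of at least $k$ genes on the left,
given the size $t$. Let $V_2$ be the probability that $k$ uniformly chosen genes
on the left have weight at least $A$. Let $V_3$ be the probability that $t-k$
uniformly chosen genes on the right have weight at most $R$. Given their sizes,
the left and right parts are independent and uniform, and the weight of a
uniform subset is stochastically increasing in its size. Therefore
$$
\mu'(O_\omega)\ge\mu'(\mbox{size }t)\,V_1V_2V_3\;.
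$$
Now draw $\omega$ from $\mu'$. Given $t$, $V_1$ is stochastically larger than a
uniform variable on $[0,1]$. Given $t$ and $k$, so are $V_2$ and $V_3$, and they
are independent. A product of three independent uniform variables has density
$\frac12\log^2y$. Summing over the admissible sizes,
$$
\bar\nu_u(s_0)\le L\rho_u\int_0^1\frac{\log^2y}{2(y+\eta)}\,\mathrm{d}y
\le L^4\rho_u\;.
$$

Let $\lambda$ be the distribution just before the outer resampling of $u$. Its
integrals are next-to-last terms of the martingales above. The function
$\eta s_0$ is $u$-monotone, so $\lambda(s_0)\le2L^4\rho_u+1$, except with
probability $\eta^9$.

It remains to compare $s$ with $s_0$. In the definition of $O_\omega$, round the
threshold $A$ up, and the threshold $R$ down, to grids of $\mu'$-quantiles of
step $\eta$, completed by $\pm\infty$. This gives a set $O\subset O_\omega$ with
$\mu'(O)\ge\mu'(O_\omega)-2\eta$. Its indicator is $u$-monotone, and it belongs
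to a fixed family of at most $(N+1)^2(1+1/\eta)^2\le\eta^{-3}$ sets. If
$|\omega|$ is admissible, then $\bar\nu_u(O)\ge\mu'(O_\omega)-3\eta$ by
(\ref{irregular}). By Lemma \ref{le:path}, except with probability $\eta^6$, all
such $\omega$ satisfy
$$
\lambda(O_\omega)+\eta\ge\tfrac12\big(\max\{\mu'(O_\omega)-3\eta,0\}+\eta\big)
\ge\tfrac18\big(\mu'(O_\omega)+\eta\big)\;.
$$
Then $\lambda(s)\le8\lambda(s_0)$, and the number of strata is
$O(\rho_uL^{10})$. A union bound over $u$ ends the proof.
\end{proof}

For $x>0$, put
$$
Z=\mu(|S|=n,\ T^+\ge x)=b\,p_n^+(x)\;,\qquad
G_j=\{S:|S|=n,\ j\in S,\ X_j(S)\ge x\}\;.
$$
Position $j$ will be examined with some probability $\theta_j$. For weights in
arbitrary order, take $\theta_j=1$. For ranked weights, partition $[N]$ into
$O(nL)$ intervals of length at most $\lceil N/n\rceil$, on each of which
$B_j+1/N$ varies by a factor at most $1+1/(4n)$. This is possible because
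$B_j+1/N$ is nondecreasing, and lies between $1/N$ and $N+1$. Let $d_j\le1/\pi$
be the distance from $j$ to the right end of its interval. If
$j<\max(4n,N/n)$ or $d_j\le L^4$, take $\theta_j=1$. Otherwise, let $\theta_j$ be
$L^4/d_j$, rounded up to a power of $1/2$. Then $\theta_j\ge1/N$, and
\begin{equation}
\label{sumtheta}
\sum_j\theta_j=O\left(N/n+nL^6\right)\;.
\end{equation}
These probabilities do not depend on $x$.

\begin{lemm}
\label{le:switch}
For all $j$ and all $x>0$, $\ \mu(G_j)\le\theta_jZ+\eta^9$.
\end{lemm}
\begin{proof}
This is clear if $\theta_j=1$. So assume that the weights are ranked, that
$j\ge4n$, $\pi j\ge1$, and that $d=d_j>L^4$. Call $S$ \emph{typical} if every
interval of length $\ell$ contains at most $2\pi\ell+10L$ of its genes, and at
least one when $\ell\ge10L/\pi$. By the Chernoff bound, the other sets have
$\mu$-probability at most $2N^2\eta^{10}\le\eta^9$.

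Each typical $S\in G_j$ will be changed in many ways into a set $S'$ of size
$n$ with $T^+(S')\ge x$. All sets of size $n$ have the same mass, so it is
enough to count images and preimages. Let $U=\{j+1,\ldots,j+d\}$. There are at
least $j/2+1$ genes outside $S$ in $[j]$, and at least $d/2$ in $U$. Every
image will have at most $13L\pi j$ genes in $[j]$, and at most $13L$ in $U$.
The last gene $l$ of a typical set has at most $11L/\pi$ possible positions.
Put $A=w(S\cap[j])$, $R=w(S)-A$, and $y=A/(A+R)\ge x+D_j(S)$.

\emph{Case 1: $j\le r$ or $R=0$.} Replace $j$ by a gene of $[j]\setminus S$. This
does not decrease $X_j$. There are at least $j/2$ choices, and an image has at
most $13L\pi j$ preimages. So these sets $S$ have mass $O(L\pi Z)$.

In the other cases $j>r$ and $l>j$. Therefore $w_l\ge w_j$ and $w_l\ge R/n$.

\emph{Case 2: $y\ge1/2$.} Replace $j$ and $l$ by an ordered pair of genes of
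$[j]\setminus S$. Since $R\le A$, the new weights $A',R'$ satisfy
$$
R'A\le(R-w_j)A\le R(A-w_j)\le RA'\;.
$$
Also $D_j$ does not increase, so $X_j$ does not decrease. There are at least
$j^2/4$ choices, and an image arises in at most $(13L\pi j)^2\,11L/\pi$ ways.
These sets have mass $O(L^3\pi Z)$.

\emph{Case 3: $y<1/2$ and $x>1/(2N)$.} Replace $j$ by a gene of $U\setminus S$,
and $l$ by a gene of $[j]\setminus S$. The weight of $S'$ in $[j+d]$ is at least
$A$, and its remaining weight is at most $R(1-1/n)$. So the proportion of its
weight in $[j+d]$ is at least $y+y(1-y)/n\ge y+y/(2n)$. Since $j\ge4n$, we have
$D_j(S)\ge B_j/2$, hence $y\ge(B_j+1/N)/2$. It follows that
$$
D_{j+d}(S')-D_j(S)\le B_{j+d}-B_j\le\frac{B_j+1/N}{4n}\le\frac y{2n}\;,
$$
and $X_{j+d}(S')\ge x$. There are at least $jd/4$ choices, and an image arises
in at most $(13L\pi j)(13L)(11L/\pi)$ ways. These sets have mass $O(L^3Z/d)$.

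\emph{Case 4: $y<1/2$ and $x\le1/(2N)$.} If such a set exists, then
$\beta_N\ge1/(2N)$. This is obvious for the first two centerings. For WKS, it
holds because $B_j<1/2$ and $\beta_i$ is nondecreasing after $j$. Every set of
size $n$ that avoids gene $N$ then has $X_{N-1}=\beta_N\ge x$. So
$Z\ge(1-\pi)b\ge b/2$, and $\mu(G_j)\le\pi b\le2\pi Z$.

Since $\pi\le1/d$, the four cases add up to $O(L^3Z/d)\le\theta_jZ$.
\end{proof}

The sample can now be defined. Select each position $j$ independently with
probability $\theta_j$. For each selected $j$, keep the atoms $S$ of
$\nu_{\{j\}}*\mu_{\{j\}}$ such that $|S|=n$ and $J(S)=j$, and divide their
masses by $b\,\theta_j$. Let $\hat P$ be the sum of these measures. It is a
weighted sample of gene sets, constructed without reference to any threshold.

\begin{prop}
\label{pr:var}
Let $x>0$, and let $E$ be any collection of sets of size $n$ with $T^+\ge x$.
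Let $P(E)$ be its probability under H0. Then
$$
|\E\hat P(E)-P(E)|\le\eta\;,\qquad\Var(\hat P(E))\le4\,(p_n^+(x)+\alpha)^2\;.
$$
\end{prop}
\begin{proof}
Let $\Phi_j=(\nu_{\{j\}}*\mu_{\{j\}})(E\cap\{J=j\})$ and $\Phi=\sum_j\Phi_j$. A
regular set of size $n$ is never discarded. So
$\mu(E)-\eta^9\le\E\Phi\le\mu(E)$, which gives the first claim.

Reveal all stages, block after block, from the top of the tree. The variance
of $\Phi$ is the sum of the variances of the increments of its conditional
expectation. The stages of $u$ affect only the $\Phi_j$ with $j\in u$. Given
$\nu_u$, the expectation of their sum is $\nu_u(f_u)$, where $f_u(\omega)$ is
the value of that sum when $\nu_u$ is the unit mass at $\omega$, and later
resamplings are omitted. The events $\{J=j\}$ being disjoint,
$$
f_u(\omega)\le H_u(\omega)=
\mu_u\Big\{\zeta:|\omega\cup\zeta|=n,\
\max_{j\in u}X_j(\omega\cup\zeta)\ge x\Big\}\;.
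$$
The function $H_u$ is $u$-monotone, and $\bar\nu_u(H_u)\le Z$. By the two
assertions of Lemma \ref{le:path}, each stage of $u$ contributes at most
$$
16\,\delta L\,(Z+\eta)(\bar\nu_u(f_u)+\eta^2)+32\,\delta L\eta^9
\le17\,\delta L\,(Z+\eta)(\bar\nu_u(f_u)+\eta^2)\;.
$$
Over the blocks of a given depth, the numbers
$\bar\nu_u(f_u)=\sum_{j\in u}\E\Phi_j$ add up to at most $Z$. Hence
$$
\Var(\Phi)\le17\,\delta L^2\,(Z+\eta)(LZ+2N\eta^2)\le(Z+\eta)^2\;.
$$

The selection of positions adds at most $\sum_j\E\Phi_j^2/\theta_j$ to this
variance. Now $\Phi_j\le\nu_{\{j\}}(H)$, where
$H(\omega)=\pi\,\mathbb{I}_{\omega\cup\{j\}\in G_j}$ is $\{j\}$-monotone. By
Lemmas \ref{le:path} and \ref{le:switch},
$\Phi_j\le2\mu(G_j)+\eta\le2\theta_j(Z+N\eta)$, except with probability
$\eta^9$. The added variance is thus at most $2(Z+N\eta)Z+N^2\eta^9$.
Altogether, $\Var(b\hat P(E))\le4(Z+N\eta)^2$, and $N\eta/b\le\alpha$.
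\end{proof}

\section{Statistical Application}
\label{stats}
\subsection{Implementation}
\label{implementation}
A \emph{run} consists in computing $\hat P$ for each of the sizes
$n_1,\ldots,n_q$, together with $T^+$ and $T^-$ for each of its atoms. For a
given size, the number of selected positions is at most $2\sum_j\theta_j+L$,
except with probability $\eta$. If this bound or that of Lemma \ref{le:size} is
about to be exceeded, the algorithm stops and returns $1$ for all p-values.

The sums $w([j])$ are computed once. The partition that defines $d_j$ is found
by binary search. The probability $\theta_j$ is constant on $O(nL^2)$ intervals,
so positions are selected by geometric waiting times, without scanning the
list. The distribution $\nu_u$ is computed only if $u$ contains a selected
position.

Sets are not written out. A union is stored as two pointers, with its size and
weight, and with $k,A,R$ for outer sets. Forming $\lambda_1*\lambda_2$ takes a
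constant number of operations per pair of atoms. Inner strata require sorting.
Outer strata require the masses $\lambda(O_\omega)$. These are weighted dominance
counts in dimension three, which take $O(m\log^2m)$ operations for $m$ atoms
\citep{Bentley80}. Each resampled distribution attached to a block $u$ has
$\rho_uL^{O(1)}$ atoms, and $\rho_u^2=O(L^2(1+\pi|u|))$. Hence one merging and
resampling at $u$, inner or outer, costs
\begin{equation}
\label{cost}
(1+\pi|u|)\,L^{O(1)}\;.
\end{equation}

The work on small blocks is shared by all sizes. For a small block $v$ and
$m\le10L$, $\mathrm{Inner}(v)$ gives the size $m$ its exact binomial mass. Its
conditional distribution given that size is obtained by resampling a mixture of
unions of the conditional distributions on the two halves. The coefficients of
the mixture are hypergeometric, so the recursion for conditional distributions
does not involve $\pi$. At the beginning of a run, for each block $v$
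independently, carry out this recursion on the whole subtree of $v$, for
$m\le10L$, and store all results. This costs $NL^{O(1)}$. For a given $n$, the
call $\mathrm{Inner}(v)$ in line 5 of Algorithm \ref{algo} starts from the
results stored for $v$ on its maximal small sub-blocks. At each depth, at most
$\pi|v|$ sub-blocks are not small. So the cost of the whole call is again of the
form (\ref{cost}).

It remains to compute $J$, $T^+$ and $T^-$ without listing the genes of a set.
We adapt the convex hull structure of \citet{OvL81}. To each gene $j$ of a
stored inner set $\zeta$, associate the affine function
$$
z\longmapsto z\,w(\zeta\cap[j])-B_j+\gamma|\zeta\cap[j]|\;.
$$
For a complete gene set $S$, its value at $z=1/w(S)$ is $X_j(S)$. Suppose that
$\zeta$ has nonempty halves $\zeta'$ and $\zeta''$. The functions of $\zeta''$
receive a common affine term in the union, which does not affect comparisons
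between them. Their slopes then exceed those of $\zeta'$. So the difference
$\Delta(z)$ between the maximum over $\zeta''$ and the maximum over $\zeta'$ is
strictly increasing, and has one root $z_\zeta$, which is stored. The first
maximizer lies in $\zeta'$ exactly when $z\le z_\zeta$. It is therefore found in
$O(L)$ operations, by following one branch.

To compute $z_\zeta$, make this descent in $\zeta'$ and in $\zeta''$ for the
unknown value $z=z_\zeta$. Each comparison $z_\zeta\le z'$ is decided by the sign
of $\Delta(z')$. After $O(L^2)$ operations two affine functions remain, and
$z_\zeta$ is the point where they meet. Sets taken from small blocks have at most
$10L$ genes, and their roots are computed in $L^{O(1)}$ operations when needed.
A final atom is the union of one gene and at most $L/4$ inner sets, so $J$ and
$T^+$ are obtained by querying each of them. The minimum of $X_j$ is attained at
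$N$ or just before a gene of the set, and $T^-$ is obtained in the same way.

At each depth, the terms $\pi|u|$ in (\ref{cost}) add up to at most $n$. So,
after the shared work, the size $n$ costs $(n+\sum_j\theta_j)L^{O(1)}$. For
weights in arbitrary order, this is $NL^{O(1)}$. For ranked weights, it is
$(n+N/n)L^{O(1)}$ by (\ref{sumtheta}). The sizes being distinct,
$\sum_iN/n_i\le N(1+\log N)$. A run then costs $(N+n_1+\cdots+n_q)L^{O(1)}$.

\subsection{Validation of the error bound}
\begin{proof}[Proof of Theorem \ref{th:main}]
For $x\le0$ the p-values are $1$. For $x>0$, write
$$
p_n(x)=\Prob(T^+\ge x,\ T^+\ge T^-)+\Prob(T^-\ge x,\ T^->T^+)\;.
$$
Estimate the first term by a run on the list, and the second by a run on the
reversed list. By Proposition \ref{pr:var}, the sum has bias at most
$2\eta\le\varepsilon\alpha/16$, and standard deviation at most
$4(p_n(x)+\alpha)$. By Chebyshev's inequality, the average of
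$\lceil2^{14}\varepsilon^{-2}\rceil$ independent copies is within
$\frac\varepsilon8(p_n(x)+\alpha)$ of $p_n(x)$, with probability at least $3/4$.
Let $\hat p_n$ be the pointwise median of $2L+1$ independent averages. For fixed
$n$ and $x$, Hoeffding's inequality gives
\begin{equation}
\label{pointwise}
|\hat p_n(x)-p_n(x)|\le\frac\varepsilon8\,(p_n(x)+\alpha)\;,
\end{equation}
except with probability $\mathrm{e}^{-L/4}$.

Both $p_n$ and $\hat p_n$ are nonincreasing and left-continuous. On $x>0$ they
jump only at values taken by $T$, so only these values need be considered. Group
them into $O(L/\varepsilon)$ classes of consecutive values, on each of which
$p_n+\alpha$ varies by a factor at most $1+\varepsilon/8$. If (\ref{pointwise})
holds at both ends of a class, then throughout that class
$$
\frac{1-\varepsilon/8}{1+\varepsilon/8}\le
\frac{\hat p_n(x)+\alpha}{p_n(x)+\alpha}\le(1+\varepsilon/8)^2\;,
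$$
which implies (\ref{guarantee}). The functions $p_n^+$ and $p_n^-$ are treated
in the same way. The total probability of an error or of a stop is
$O(NL\varepsilon^{-1}\mathrm{e}^{-L/4}+NL\varepsilon^{-2}\eta)$, which is at
most $\alpha$ if $C$ is large. There are $O(L\varepsilon^{-2})$ runs, and the
medians are obtained by sorting their atoms. The cost follows from section
\ref{implementation}.
\end{proof}

For testing, put $\tilde p_n=\max(\hat p_n,\alpha)/(1-\varepsilon)$. When
(\ref{guarantee}) holds,
$$
p_n\le\tilde p_n\le\frac{1+\varepsilon}{1-\varepsilon}\max(p_n,\alpha)\;.
$$
The tables depend on the gene sets only through their sizes. Given tables
that satisfy (\ref{guarantee}), the numbers $\tilde p_n(T)$ are therefore valid
p-values. The procedure of \citet{BY01}, applied to them, has a false discovery
rate that exceeds its nominal level by at most $\alpha$, whatever the sizes and
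overlaps of the gene sets.

\subsection{Comparison with exact calculation}
\begin{proof}[Proof of Theorem \ref{th:hard}]
Given positive integers $a_1\ge\cdots\ge a_m$, $\sigma$, and $k\le m$, it is
\#P-hard to count the subsets of $k$ terms with sum $\sigma$. Indeed, summing
over $k$ counts the solutions of the subset sum problem. Put
$$
n=k+2\;,\quad\Gamma=4n(m+1)\;,\quad N=n+\Gamma\;,\quad
Q=n\Gamma+n+\sigma+\textstyle\sum_ia_i\;.
$$
The first $m+1$ genes, called heavy, have weights $Q+a_1,\ldots,Q+a_m,Q$. The
others have weight $1$. Let
$$
W=(k+1)Q+\sigma+1\;,\qquad x=1-\frac1W-\frac{m-k}\Gamma\ \ge\ 1-\frac1{4n}\;.
$$
We determine the sets with $T(S)=x$. If $S$ has no heavy gene, all $X_i$ are
multiples of $1/(n\Gamma)$, and $x$ is not. Otherwise, let $j$ be its last heavy
gene. Then $Q\le w(S)\le2nQ$. Hence $X_i\le1-1/(2n)<x$ for $i<j$, and
$T^-\le\max\{(m+1)/\Gamma,\,n/Q\}<x$. For $i\ge j$,
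$$
X_i=1-\frac{\ell}{w(S)}-\frac{i-|S\cap[i]|}\Gamma\;,
$$
where $\ell$ is the number of genes of $S$ after $i$. Both $\ell/w(S)$ and $1/W$
are smaller than $1/\Gamma$. So $X_i=x$ if and only if $w(S)=\ell W$ and
$i-|S\cap[i]|=m-k$.

These equations imply $\ell\ge1$. So $S$ has at most $k+1$ heavy genes, and
$w(S)<2W$. They therefore force $\ell=1$, exactly $k+1$ heavy genes with total
weight $W-1$, and $i=m+1$. For $X_{m+1}$ to be the maximum, gene $m+1$ must
belong to $S$, since otherwise $X_j>X_{m+1}$. At the remaining gene $l$ of $S$,
$X_l=1-(l-n)/\Gamma$, which is larger than $x$ if $l=m+2$, and smaller if
$l>m+2$. Thus $T(S)=x$ exactly when $S$ consists of a solution of the counting
problem, gene $m+1$, and one of the last $N-m-2$ genes.

The number $x$ and the values of $T$ are rationals with denominators at most
$2nQ\Gamma$. With $x'=x+(2nQ\Gamma)^{-2}$, the number of solutions is
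$\binom Nn(p_n(x)-p_n(x'))/(N-m-2)$.
\end{proof}

\section{Conclusion}
Sharing one computation among all the gene sets of a database requires neither
a change of statistic nor a passage to the limit. For ranked positive weights
and sampling without replacement, the GSEA and WKS p-values above $\alpha$ can
all be computed with relative error $\varepsilon$, at the cost of reading the
data, up to a factor $\varepsilon^{-2}\log^c(N/\varepsilon\alpha)$. Exact GSEA
p-values are \#P-hard. The algorithm returns weighted gene sets, so Proposition
\ref{pr:var} also applies to other features of significant sets, such as the
position of the maximum.

Two questions are left open. The parameters were chosen to keep the proofs
short, and it remains to be seen how few strata are enough on real data. And for
the signed score below $1/2$, we do not know whether a relative error can be
guaranteed at the same cost.

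\begin{thebibliography}{99}

\bibitem[{arXiv:2612.19605}(2026)]{Knap26}
arXiv:2612.19605 (2026): ``A nearly linear-time FPRAS for counting knapsack,''
preprint.

\bibitem[Benjamini and Yekutieli(2001)]{BY01}
Benjamini Y. and Yekutieli D. (2001): ``The control of the false discovery rate
in multiple testing under dependency,'' \emph{Ann. Statist.}, 29, 1165--1188.

\bibitem[Bentley(1980)]{Bentley80}
Bentley J.~L. (1980): ``Multidimensional divide-and-conquer,''
\emph{Comm. ACM}, 23, 214--229.

\bibitem[Boucheron et~al.(2003)]{BLM03}
Boucheron S., Lugosi G., and Massart P. (2003): ``Concentration inequalities
using the entropy method,'' \emph{Ann. Probab.}, 31, 1583--1614.

\bibitem[Boucheron et~al.(2013)]{BLM13}
Boucheron S., Lugosi G., and Massart P. (2013): \emph{Concentration
Inequalities}, Oxford University Press.

\bibitem[Charmpi and Ycart(2014)]{CY14}
Charmpi K. and Ycart B. (2014): ``Weighted Kolmogorov Smirnov testing: an
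alternative for Gene Set Enrichment Analysis,'' arXiv:1410.1620.

\bibitem[Chen et~al.(2026)]{Chen26}
Chen L., Ma B., Mao Y., and Zhang G. (2026): ``Approximately counting knapsack
solutions in almost linear time,'' arXiv:2611.41067.

\bibitem[Dyer(2003)]{Dyer03}
Dyer M. (2003): ``Approximate counting by dynamic programming,''
\emph{Proc. STOC}, 693--699.

\bibitem[Feng and Jin(2025)]{FengJin25}
Feng W. and Jin C. (2025): ``Approximately counting knapsack solutions in
subquadratic time,'' \emph{Proc. SODA}, arXiv:2410.22267.

\bibitem[Gawrychowski et~al.(2018)]{GMW18}
Gawrychowski P., Markin L., and Weimann O. (2018): ``A faster FPTAS for
\#Knapsack,'' \emph{Proc. ICALP}.

\bibitem[Golikov et~al.(2026)]{Golikov26}
Golikov N., Sukhov V., Korotkevich G., and Sergushichev A. (2026):
``Hash-augmented adaptive multilevel splitting Monte Carlo algorithm for
accurate estimation of two-sample permutation test p-values,''
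arXiv:2607.12853.

\bibitem[Gopalan et~al.(2011)]{Gopalan11}
Gopalan P., Klivans A., Meka R., \v{S}tefankovi\v{c} D., Vempala S., and
Vigoda E. (2011): ``An FPTAS for \#Knapsack and related counting problems,''
\emph{Proc. FOCS}, 817--826.

\bibitem[Karp et~al.(1989)]{KLM89}
Karp R.~M., Luby M., and Madras N. (1989): ``Monte-Carlo approximation
algorithms for enumeration problems,'' \emph{J. Algorithms}, 10, 429--448.

\bibitem[Keller et~al.(2007)]{Keller07}
Keller A., Backes C., and Lenhof H.-P. (2007): ``Computation of significance
scores of unweighted Gene Set Enrichment Analyses,'' \emph{BMC Bioinformatics},
8, 290.

\bibitem[Kitagawa(1996)]{Kitagawa96}
Kitagawa G. (1996): ``Monte Carlo filter and smoother for non-Gaussian
nonlinear state space models,'' \emph{J. Comput. Graph. Statist.}, 5, 1--25.

\bibitem[Korotkevich et~al.(2021)]{Korot21}
Korotkevich G., Sukhov V., Budin N., Shpak B., Artyomov M.~N., and
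Sergushichev A. (2021): ``Fast gene set enrichment analysis,'' \emph{bioRxiv},
doi:10.1101/060012.

\bibitem[Lachmann et~al.(2022)]{Lach22}
Lachmann A., Xie Z., and Ma'ayan A. (2022): ``blitzGSEA: efficient computation
of gene set enrichment analysis through gamma distribution approximation,''
\emph{Bioinformatics}, 38, 2356--2357.

\bibitem[Langberg and Schulman(2010)]{LS10}
Langberg M. and Schulman L.~J. (2010): ``Universal $\varepsilon$-approximators
for integrals,'' \emph{Proc. SODA}, 598--607.

\bibitem[Lindsten et~al.(2017)]{Lindsten17}
Lindsten F., Johansen A.~M., Naesseth C.~A., Kirkpatrick B., and others (2017):
``Divide-and-conquer with sequential Monte Carlo,''
\emph{J. Comput. Graph. Statist.}, 26, 445--458.

\bibitem[Overmars and van Leeuwen(1981)]{OvL81}
Overmars M.~H. and van Leeuwen J. (1981): ``Maintenance of configurations in
the plane,'' \emph{J. Comput. System Sci.}, 23, 166--204.

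\bibitem[Subramanian et~al.(2005)]{Sub05}
Subramanian A., Tamayo P., Mootha V.~K., Mukherjee S., and others (2005):
``Gene set enrichment analysis: a knowledge-based approach for interpreting
genome-wide expression profiles,'' \emph{PNAS}, 102, 15545--15550.

\end{thebibliography}
\end{document}
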